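# Learning Mixtures of Random Rankings from One Comparison per User

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that recovers the latent rankings of a population when each user answers a single pairwise comparison. In the worst case this is impossible even for two rankings. For $K$ independent uniformly random rankings of $n$ items, the best earlier guarantee we know requires $K=o(\log n)$, exact comparison probabilities, and generic mixing weights. For every fixed $\varepsilon>0$, we handle $K\le n^{1/2-\varepsilon}$ rankings from $N\ge n^{1+\varepsilon}K^4$ noisy comparisons. The weights must be of order $1/K$ and may be equal. Every ranking is recovered to Kendall distance $\tilde O(n+n^3K^2/N)$, which is optimal up to logarithmic factors for $N\le n^2K^2$. For generic weights, polynomially many comparisons give exact recovery. The main step is a ridge regression that turns the aggregate comparison matrix into a graph of items that are close in some ranking. Small cliques of this graph then belong to exactly one ranking each.

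## 1 Introduction

Preferences are often collected as anonymous head-to-head votes. Two votes cannot be traced to the same person, so the data reveal only how often each item beats each other item. We ask whether these frequencies are enough to learn the rankings held by the different groups in the population.

In the worst case they are not. A ranking and its reversal, mixed equally, make every comparison a fair coin (Awasthi et al., 2014). Algorithms for mixtures of rankings therefore usually rely on correlations between several answers from one user. An exception is the work of Farias et al. (2009, 2013), who recover $K=o(\log n)$ random rankings from pairwise probabilities alone. Their method matches entries to subset sums of the weights, so it needs exact probabilities and excludes equal weights. This leaves open whether more than logarithmically many rankings can be learned, and whether sampled data suffice.

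We answer both questions positively. Our algorithm learns up to $n^{1/2-\varepsilon}$ random rankings in polynomial time, at the optimal statistical rate up to logarithmic factors.

The comparison matrix of a single ranking acts like integration along that ranking, so its regularized inverse is local. We prove that this locality survives in a mixture. At resolution $1/m$, the smooth functions along $K$ random rankings are nearly orthogonal if $Km\ll n$. The neighborhoods of an item in different rankings are nearly disjoint if $m\gg K$. Both conditions can be met when $K\ll\sqrt n$.

### 1.1 Related work

| Method | Comparisons per user | Components | Number $K$ | Data |
|---|---|---|---|---|
| This paper | 1 | random rankings | $n^{1/2-\varepsilon}$ | sampled |
| Farias et al. (2009, 2013) | 1 | random rankings | $o(\log n)$ | exact |
| Zhang et al. (2022) | 1 | generic Bradley–Terry | 2 | exact (identifiability) |
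| Ding et al. (2015) | $\ge2$ | Mallows, random centers | $O(\log n)$ | sampled |
| Oh & Shah (2014) | $\ge3$ | incoherent Bradley–Terry | $n^{\Omega(1)}$ | sampled |
| Mao & Wu (2022) | $\lfloor\log_2K\rfloor+1$ | arbitrary rankings | any | exact |

*Table 1: Guarantees for learning mixtures from pairwise comparisons.*

**Richer observations:** Farias et al. reach $K=o(\sqrt n)$ if exact top-choice frequencies are also given. Jagabathula & Shah (2011) use exact item–position marginals. Liu & Moitra (2018) learn Mallows mixtures from complete rankings. None of these data are available in our setting.

**Private witnesses:** Farias et al. and Ding et al. (2015) show that each of several random rankings is likely to have a pair of items that it alone orders in a given way. Such pairs disappear once $K\gg\log n$. We use the same kind of probabilistic step with a different witness: a small set of items that only one ranking places close together. Separating overlapping structures through common neighbors goes back to Abraham et al. (2013) for latent metrics and Arora et al. (2014) for dictionaries.

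**A single noisy ranking:** For $K=1$ our model is noisy sorting (Braverman & Mossel, 2008). Mao et al. (2018) established the rate $n^3/N$ and gave a multistage algorithm. Our last stage extends their approach to handle interference between rankings. The locality of a single regularized smoother is classical (Silverman, 1984).

Section 2 defines the model, and Section 3 states the structural lemmas. Section 4 gives the algorithm and its guarantees, and Section 5 gives lower bounds. Longer proofs are in the appendices.

## 2 The Single-Comparison Model

A ranking is a bijection $\pi:[n]\to[n]$, with larger values preferred. The unknown weights satisfy
$$\sum_k w_k\le1,\qquad \frac1{\alpha K}\le w_k\le\frac\alpha K$$
for a constant $\alpha\ge1$. The data are generated as follows.

1. Draw $\pi_1,\dots,\pi_K$ independently and uniformly.
2. For each of $N$ users, independently:
   - (a) draw a uniformly random pair of distinct items $i,j$;
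   - (b) record an answer in $\{\pm1\}$ with mean
$$W_{ij}=\sum_k w_k\,\mathrm{sgn}\big(\pi_k(i)-\pi_k(j)\big).$$

If the weights sum to one, this is a mixture of rankings. It also covers mixed membership with any prior whose mean is $w$. If a fraction $\theta_k$ of users follow $\pi_k$ and answer correctly with probability $(1+\eta_k)/2$, then $w_k=\theta_k\eta_k$.

The Kendall distance $d_{KT}$ counts the pairs on which two rankings disagree. The loss of an estimate is $\mathrm{err}=\max_k d_{KT}(\hat\pi_k,\pi_k)$, minimized over relabelings.

**Conventions.** We fix $\varepsilon\in(0,1/2]$ and assume
$$K\le n^{1/2-\varepsilon},\qquad N\ge n^{1+\varepsilon}K^4. \tag{1}$$
The algorithm knows $K,\alpha,\varepsilon$. Constants may depend on $\alpha$ and $\varepsilon$, and $n$ is sufficiently large. Put
$$L=\lceil\ln n\rceil,\quad \gamma=\varepsilon/5,\quad \nu=n^\gamma,\quad m=K\nu,\quad \delta=\frac1{2\alpha m},$$
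$$M=\lceil K\nu^2\rceil,\quad d=2KM,\quad \lambda=(Km)^{-2},\quad r=\lceil32/\gamma^2\rceil+1.$$
We write $a\lesssim b$ if $a\le L^{O(1)}b$ outside an event of probability $n^{-\omega(1)}$.

We split the data into $2L$ independent batches of Poisson size. In each batch, each pair is compared a Poisson number of times with mean $p=N/(2Ln^2)$. The $N$ users suffice except with probability $e^{-\Omega(N)}$. A batch gives the estimate
$$\hat W_{ij}=\frac{\text{wins of $i$ over $j$}-\text{wins of $j$ over $i$}}{p}=W_{ij}+\xi_{ij}.$$
By (1),
$$pn\ge K^4\nu^4,\qquad K^2\nu^{10}\le n. \tag{2}$$

**Reduction to points on circles.** Let $\mathbb T=\mathbb R/\mathbb Z$. We write $|\cdot|_\circ$ for the distance to zero, both on $\mathbb T$ and modulo $n+1$. Add a *phantom item* $0$, which is never compared, and draw independent uniform *positions* $y_0,\dots,y_n\in\mathbb T^K$. Let $x_{ki}\in[0,1)$ represent $y_{ki}-y_{k0}$. Let $\pi_k(i)\in\{0,\dots,n\}$ be the rank of $x_{ki}$.

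Then $\pi_k(0)=0$, and the rankings of the real items are independent and uniform. We may therefore assume that ranking $k$ arises by cutting circle $k$ at the phantom item.

Let $g$ be the 1-periodic function with $g(0)=0$ and $g(t)=1-2t$ on $(0,1)$. Put $Q(y,y')=\sum_kw_k\,g(y_k-y_k')$.

**Lemma 1.** *For real items $i,j$,*
$$W_{ij}=Q(y_i,y_j)-Q(y_i,y_0)+Q(y_j,y_0).$$

*Proof.* For $|t|<1$ we have $\mathrm{sgn}\,t=g(t)+2t$. Apply this to $t=x_{ki}-x_{kj}$, and note that $2t=g(x_{kj})-g(x_{ki})$. ∎

## 3 A Localization Approach

### 3.1 Detecting Nearby Items

Taking differences of rows and of columns removes the last two terms in Lemma 1. Let $u=\lfloor n/8\rfloor$ and define $J\in\mathbb R^{u\times2u}$ by
$$(Jv)_a=(v_{2a-1}-v_{2a})/\sqrt{2u}.$$
For disjoint groups $U,V$ of $2u$ real items, we regress the differenced column of every other item on $J\hat W_{UV}J^\top$. Algorithm 2 below defines $\Gamma_{ij}$ as the inner product of the centered coefficient vectors of $i$ and $j$. The phantom item is given a zero column.

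**Lemma 2 (Localization).** *Let $\mu_k=2w_kKm$ and $\kappa_k(s)=\frac{\mu_k}4(1+\mu_ks)e^{-\mu_ks}$. For all distinct $i,j\in\{0,\dots,n\}$,*
$$\Big|\Gamma_{ij}-\sum_k\kappa_k\big(|y_{ki}-y_{kj}|_\circ\big)\Big|\lesssim\frac m{\sqrt\nu}.$$

We have $2m/\alpha\le\mu_k\le2\alpha m$. Hence $\kappa_k(s)\ge m/(3\alpha)$ for $s\le\delta$, and $\kappa_k(s)=n^{-\omega(1)}$ for $s\ge L^2/m$. Let $\mathcal G$ be the graph of pairs with $\Gamma_{ij}\ge m/(6\alpha)$. With probability $1-n^{-\omega(1)}$ it has the following property.

**(G)** Every pair within distance $\delta$ on some circle is an edge. Every edge is within distance $L^2/m$ on some circle.

### 3.2 Anchor Sets in Random Rankings

The edges of $\mathcal G$ do not say which circle produced them, and a pair may be close on several circles. We remove this ambiguity by passing to small cliques. Call the first $\lceil mL^2\rceil$ real items *landmarks*.

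**Definition 1.** An *anchor* is a clique $T$ of $r$ landmarks in $\mathcal G$. Its *window* $\mathcal N(T)$ consists of $T$ and all common neighbors of $T$.

**Lemma 3 (Separability).** *With probability $1-O(n^{-5})$, the following hold.*

- *(a) Every arc of length $\delta$ on every circle contains at least $r$ landmarks.*
- *(b) Let $T$ consist of $r$ landmarks and at most one further item. If each pair in $T$ is within $L^2/m$ on some circle, then $T$ has diameter at most $rL^2/m$ on a single circle.*
- *(c) No $r$ landmarks have diameter at most $L^3/m$ on two different circles.*
- *(d) Two arcs of length $2L^3/m$ on different circles share at most $n/(m\sqrt\nu)$ items.*

Thus each anchor belongs to exactly one circle. Chaining overlapping windows traces out that circle, and the phantom item shows where to cut it.

### 3.3 From Coarse to Fine Rankings

An item near the cut may be placed at the wrong end of a ranking, so we measure progress cyclically.

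**Definition 2.** Let $\sigma$ be a permutation of $\{0,\dots,n\}$ with $\sigma(0)=0$. It is *$D$-accurate* for $\pi$ if $|\sigma(i)-\pi(i)|_\circ\le D$ for all $i$. A pair $\{i,j\}$ is *$D$-safe* for $\sigma$ if $0,\sigma(i),\sigma(j)$ are pairwise more than $2D$ apart modulo $n+1$.

Write $S(\sigma)_{ij}=\mathrm{sgn}(\sigma(i)-\sigma(j))$. If $\sigma$ is $D$-accurate for $\pi$, then $S(\sigma)$ and $S(\pi)$ agree on all $D$-safe pairs. In particular, $d_{KT}(\sigma,\pi)=O(nD)$.

We estimate the weights from the safe pairs and subtract the fitted mixture. The residual of ranking $k$ then lies mostly on pairs that are close in ranking $k$ and in no other. This lets us correct each ranking separately.

## 4 Algorithm and Guarantees

Put $D_0=L^{12}n/m$ and $D_*=C_1L(1+K^2/p)$, where $C_1$ is a large constant. Let $P=I-\mathbf 1\mathbf 1^\top/(n+1)$.

**Algorithm 1 (Main steps).** Build $\mathcal G$ with Algorithm 2, extract coarse rankings with Algorithm 3, and refine them with Algorithm 4.

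**Algorithm 2 (Neighbor graph).** Use one batch, and fix four disjoint groups of $2u$ real items. For each pair $U,V$ of groups, call the remaining items, including $0$, *targets*.

1. Let $X=J\hat W_{UV}J^\top$, and let $X_d$ be its best rank-$d$ approximation.
2. Let $A=(X_d^\top X_d+\lambda I)^{-1}X_d^\top$. Set its $\lfloor u/(K^3\nu^4)\rfloor$ longest columns to zero to obtain $\tilde A$.
3. Put $z_j=\tilde AJ\hat W_{Uj}$ for real targets $j$, and $z_0=0$. Subtract from each $z_j$ the mean over all targets.

For each pair $i,j$, put $\Gamma_{ij}=\langle z_i,z_j\rangle$, using the first choice of $U,V$ for which both are targets. Return $\mathcal G$.

**Algorithm 3 (Coarse rankings).**

1. List all windows with at least $\delta n/2$ items. Link two of them if they share more than $n/(m\sqrt\nu)$ items.
2. For each connected component $k$, form a graph $\mathcal G_k$ by joining items that lie in a common window of that component.
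3. Let $B_1,B_2$ be the balls of radii $L^4,L^8$ around item $0$ in $\mathcal G_k$. Let $Z$ be the largest component of $\mathcal G_k-B_1$. Choose $o\in Z$ with a neighbor in $B_1$.
4. Let $\sigma_k$ list item $0$, then the rest of $B_2$, then all other items by increasing distance from $o$ in $Z$.

**Algorithm 4 (Refinement).**

1. With a new batch, regress $\hat W_{ij}$ on $(S(\sigma_k)_{ij})_{k\le K}$ by least squares, over the pairs that are $D_0$-safe for every $\sigma_k$. Call the coefficients $\hat w_k$. If $\hat w_k<0$, negate it and replace $\sigma_k$ by $-\sigma_k$ modulo $n+1$.
2. Set $D=D_0$. While $D\ge D_*$:
   - (a) With a new batch, form $\hat W-\sum_k\hat w_kS(\sigma_k)$ on the real items. Add a zero row and column for item $0$, and multiply by $P$ on both sides. Call the result $R$.
   - (b) For all $k,i$, compute
   $$b_k(i)=\sigma_k(i)+\frac1{2\hat w_k}\sum_{j:\,|\sigma_k(j)-\sigma_k(i)|_\circ\le2D}R_{ij}.$$
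   - (c) Let the new $\sigma_k$ list the items in cyclic order of $b_k$ modulo $n+1$, starting from item $0$. Halve $D$.
3. Return $\hat\pi_k=\sigma_k$ and $\hat w_k$.

**Theorem 1.** *Under (1), Algorithm 1 uses $O(N)+n^{O(1/\varepsilon^2)}$ arithmetic operations. With probability $1-O(n^{-5})$, after relabeling,*
$$\max_kd_{KT}(\hat\pi_k,\pi_k)\le C\Big(n\log n+\frac{n^3K^2\log^2n}{N}\Big),\qquad \max_k|\hat w_k-w_k|\le\frac{C\log n}{\sqrt N}.$$

The weights need not be distinct. A mild separation between them gives exact recovery.

**Theorem 2.** *Let $K\le n^{1/2-\varepsilon}$. Suppose that every signed sum of one, two or three weights with distinct indices has absolute value at least $\tau>0$. If $N\ge Cn^2\log^2n/\tau^2$, then Algorithm 1, followed by a polynomial-time rounding step, recovers all $K$ rankings exactly with probability $1-O(n^{-3\varepsilon})$.*

In the random model of Farias et al., the weights are drawn uniformly from a fixed interval $[a,b]$ with $0<a<b$ and then normalized. Before normalization, each of the $O(K^3)$ signed sums has bounded density. Hence $\tau\ge1/(K^4\log n)$ with probability $1-O(1/\log n)$. Theorem 2 therefore extends exact recovery of the rankings in that model from $o(\log n)$ to $n^{1/2-\varepsilon}$ components, using $\tilde O(n^2K^8)$ samples.

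## 5 Limits of Recovery

**Theorem 3.** *Let $K\le n$, $\sum_kw_k\le1/2$ and $4nK^2\le N\le n^2K^2$. Every estimator, even one that knows the weights, has $\mathbb E\,\mathrm{err}\ge c\,n^3K^2/N$ for an absolute constant $c>0$.*

Thus Theorem 1 is optimal within a factor $O(\log^2n)$ for $n^{1+\varepsilon}K^4\le N\le n^2K^2$. Some condition on the weights is also necessary in Theorem 2.

**Proposition 1.** *If $w_1=w_2$, then with probability at least $1/2-o(1)$ a different collection of rankings has the same matrix $W$.*

Our proofs use the independence and uniformity of the rankings, and the exponent in the running time is large. We do not settle the range $K\ge\sqrt n$, or sample sizes between $nK^2$ and $n^{1+\varepsilon}K^4$.

## A Concentration Tools

Norms are Euclidean for vectors and spectral for matrices. Put $q=L^2$ and $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. Markov's inequality gives $\|Z\|\lesssim\|Z\|_q$.

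**(T1) Rosenthal's inequality** (Pinelis, 1994). For independent mean-zero vectors $Z_s$,
$$\Big\|\sum_sZ_s\Big\|_q\le Cq\Big[\Big(\sum_s\mathbb E\|Z_s\|^2\Big)^{1/2}+\Big(\sum_s\mathbb E\|Z_s\|^q\Big)^{1/q}\Big].$$
With at most $n$ summands, the last term is at most $2\max_s\|Z_s\|_q$.

**(T2) Matrix Chernoff bounds** (Tropp, 2012). Let $Z_s$ be at most $n$ independent positive semidefinite matrices of dimension at most $n$.

- If $\|Z_s\|\lesssim\beta$, then $\|\sum Z_s\|\lesssim\|\sum\mathbb EZ_s\|+\beta$. This follows from the bounded case by truncation, which only decreases the means.
- If $\|Z_s\|\le\beta\le1$ always and $\sum\mathbb EZ_s=I$, then $\|\sum Z_s-I\|\lesssim\sqrt\beta$.

**(T3) Sampling noise.** Given all positions, the variables $\xi_e$ for distinct pairs $e$ are independent, with mean zero and variance $1/p$. The compound Poisson formula gives $\mathbb Ee^{s\xi_e}\le e^{s^2/p}$ for $|s|\le p$. Hence, with probability at least $1-2e^{-t}$,
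$$\Big|\sum_ea_e\xi_e\Big|\le2\|a\|_2\sqrt{t/p}+2\|a\|_\infty t/p.$$
In particular, $\|\xi_e\|_q\lesssim p^{-1/2}+p^{-1}$.

**(T4) Even spacing.** With probability $1-n^{-\omega(1)}$, every arc of length $\ell\ge n^{-1/2}$ on every circle contains between $\ell n/2$ and $2\ell n$ items. This is the Chernoff bound applied to arcs with endpoints on a grid of mesh $1/n$.

## B Proof for Lemma 2

Fix $U,V$ and distinct targets $i,j$. Note that $J\mathbf 1=0$ and $JJ^\top=I/u$.

### B.1 Independence from the targets

By Lemma 1, $JW_{UV}J^\top=JQ_{UV}J^\top$, where $Q_{ab}=Q(y_a,y_b)$. The number $2upX_{ab}$ is a signed count pooled over four pairs. Given all positions, it is the difference of two independent Poisson variables with means
$$2p\pm up\,(JQ_{UV}J^\top)_{ab},$$
and different entries are independent. The conditional law of $X$ thus depends only on $y_U,y_V$. Therefore $\mathcal F=(y_U,y_V,X)$ is independent of the positions of all targets, *including the phantom item*.

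### B.2 Low-rank approximation

We have $g(t)=\sum_{f\ge1}2\sin(2\pi ft)/(\pi f)$. Let $g_M$ be the part with $f>M$. Then
$$|g_M(t)|\le C\min\{1,\,1/(M|t|_\circ)\}. \tag{3}$$
Abel summation gives the second bound. For $|t|_\circ\le1/M$, the first follows by applying $|\sin x|\le|x|$ to the first $M$ terms.

Let $\phi(y)\in\mathbb R^d$ list $\sqrt2\cos(2\pi fy_k)$ and $\sqrt2\sin(2\pi fy_k)$ for $k\le K$ and $f\le M$. It has mean zero, identity covariance and squared norm $d$. Moreover,
$$Q(y,y')=\phi(y)^\top\Lambda\phi(y')+\sum_kw_kg_M(y_k-y'_k),$$
where $\Lambda$ is block diagonal and its $(k,f)$ block is $w_k/(\pi f)$ times a planar rotation.

Let $F$ and $G$ be $J$ times the matrices with rows $\phi(y_a)^\top$, for $a\in U$ and $a\in V$ respectively. Each has independent rows of squared norm at most $2d/u$. By (T2) and (2),
$$\|F^\top F-I\|,\ \|G^\top G-I\|\lesssim1/\nu. \tag{4}$$

For the remainder, put $\psi_k(t)=w_kJ\big(g_M(y_{ka}-t)\big)_{a\in U}$ and $\psi(y)=\sum_k\psi_k(y_k)$. Let $\Omega_k=\int\psi_k(t)\psi_k(t)^\top dt$. By (3) and (T4), uniformly in $t$,
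$$\sum_{a\in U}|g_M(y_{ka}-t)|\le CnL/M,\qquad\sum_{a\in U}g_M(y_{ka}-t)^2\le Cn/M.$$
Also $\int g_M=0$, $\int|g_M|\le CL/M$ and $\int g_M^2\le C/M$.

Bounding a symmetric matrix by its absolute row sums gives $\|\Omega_k\|\lesssim(KM)^{-2}\le\lambda/\nu^2$. The $\Omega_k$ are independent, and
$$\sum_k\mathbb E\Omega_k=\frac{\sum_kw_k^2\int g_M^2}{u}\,I\preceq\frac{C}{(KM)^2}\,I.$$
Using the bound on the sum of squares, and then (T2), we obtain
$$\sup_{k,t}\|\psi_k(t)\|^2\lesssim\lambda K,\qquad\Big\|\sum_k\Omega_k\Big\|\lesssim\lambda/\nu^2. \tag{5}$$

Given $y_U$, the vectors $\psi(y_b)$, $b\in V$, are independent with covariance $\sum_k\Omega_k$. By (T1), $\|\psi(y_b)\|^2\lesssim\lambda K^2$. By (T2), the matrix with these columns has squared norm $\lesssim u\lambda/\nu^2+\lambda K^2\lesssim u\lambda/\nu^2$.

Similarly, the columns of $\xi_{UV}$ have covariance $I/p$ and norm $\lesssim\sqrt{u/p}$, so $\|\xi_{UV}\|^2\lesssim u/p$. With $X_0=F\Lambda G^\top$, we conclude that
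$$\|X-X_0\|\lesssim\frac{\sqrt\lambda}\nu+\frac1{\sqrt{up}}\lesssim\frac{\sqrt\lambda}\nu. \tag{6}$$
Since $X_0$ has rank at most $d$, we also have $\|X_d-X_0\|\le2\|X-X_0\|$.

### B.3 The regression map

For a matrix $Y$, let $R_Y=(Y^\top Y+\lambda I)^{-1}$ and $h(Y)=I-\lambda R_Y$. We have $\|R_Y\|\le1/\lambda$ and $\|R_YY^\top\|\le1/(2\sqrt\lambda)$. The identity
$$h(Y)-h(Y')=\lambda R_Y\big[Y^\top(Y-Y')+(Y-Y')^\top Y'\big]R_{Y'}$$
then gives $\|h(Y)-h(Y')\|\le\|Y-Y'\|/\sqrt\lambda$. Since $AX_d=h(X_d)$, (6) implies $\|AX_0-h(X_0)\|\lesssim1/\nu$.

Next,
$$h(X_0)=G\big[G^\top G+\lambda(\Lambda^\top F^\top F\Lambda)^{-1}\big]^{-1}G^\top.$$
Let $H=[I+\lambda(\Lambda^\top\Lambda)^{-1}]^{-1}$. This matrix is diagonal, with entries
$$H_{kf}=\big(1+(2\pi f/\mu_k)^2\big)^{-1}\le1.$$
By (4), the bracket lies between $(1-\eta)H^{-1}$ and $(1+\eta)H^{-1}$ for some $\eta\lesssim1/\nu$. Hence $\|AF\Lambda G^\top-GHG^\top\|\lesssim1/\nu$. Multiply on the right by $G(G^\top G)^{-1}$, and let $G_0=G(G^\top G)^{-1/2}$, which is an isometry. This gives $\|AF\Lambda-G_0H\|\lesssim1/\nu$.

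Each row of $F\Lambda$ has squared norm at most $C/(Ku)$. Zeroing the chosen columns of $A$ therefore changes $AF\Lambda$ by at most $C\lambda^{-1/2}(K^4\nu^4)^{-1/2}=C/\nu$. Thus
$$\tilde AF\Lambda=G_0H+\Delta,\qquad\|\Delta\|\lesssim1/\nu. \tag{7}$$

The squared column norms of $A$ sum to at most $d/(4\lambda)\le CK^6\nu^4$. Every surviving column therefore has squared norm at most $CK^9\nu^8/u$. Let $t_a$, $a\in U$, be the columns of $\tilde AJ$. By (2),
$$\mathrm{rank}(\tilde AJ)\le d,\qquad\frac{\|\tilde AJ\|}{\sqrt p}\le\frac C\nu,\qquad\max_a\frac{\|t_a\|}p\le C\sqrt K. \tag{8}$$

### B.4 Inner products

Properties (5), (7) and (8) are determined by $\mathcal F$. Condition on a value of $\mathcal F$ for which they hold. By B.1, the target positions are still independent and uniform.

Put $\xi_{U0}=0$ and $z_j^\circ=\tilde AJ(Q_{Uj}+\xi_{Uj})$. By Lemma 1, the vector $z_j$ before centering equals $z_j^\circ-z_0^\circ$. After centering it equals $z_j^\circ-\bar z^\circ$, where $\bar z^\circ$ is the mean over targets. We split
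$$z_j^\circ=G_0H\phi(y_j)+\Delta\phi(y_j)+\tilde A\psi(y_j)+\sum_{a\in U}t_a\xi_{aj}. \tag{9}$$

Each of the first three parts is a sum of $K$ independent mean-zero vectors, one per circle, and has covariance of norm $\lesssim1$. The summands of the first part have norm $(2\sum_fH_{kf}^2)^{1/2}\le C\sqrt m$. Those of the second and third have norm $\lesssim\sqrt K$, by (7) and (5).

The fourth part has norm $\lesssim K$, by (T1) and (8). Using (T1) for the first three parts and (T3) for the fourth, every part $v$ satisfies
$$\|v\|\lesssim\sqrt{Km},\qquad|\langle v,t\rangle|\lesssim\sqrt m\,\|t\|\quad\text{for each fixed }t. \tag{10}$$

Let $v$ be a part of $z_i^\circ$ and $v'$ a part of $z_j^\circ$, not both the first. We claim that $|\langle v,v'\rangle|\lesssim\sqrt{Km}$.

*Case 1: one of them, say $v'$, is the fourth part.* Condition on all positions and on $\xi_{Ui}$. By (T3), (8) and (10),
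$$|\langle v,v'\rangle|\lesssim\frac{\|\tilde AJ\|\,\|v\|}{\sqrt p}+\frac{\max_a|\langle v,t_a\rangle|}p\lesssim\sqrt{Km}.$$

*Case 2: neither is the fourth part.* Then $v=\sum_kv_k$ and $v'$ are independent. By symmetry we may assume that $v'$ is the second or third part. By (T1), $\|v'\|_q\lesssim K$. By (T1) conditionally on $v_k$, we get $\|\langle v_k,v'\rangle\|_q\lesssim\sqrt{Km}$. Now apply (T1) conditionally on $v'$ and integrate:
$$\|\langle v,v'\rangle\|_q\lesssim\|v'\|_q+\max_k\|\langle v_k,v'\rangle\|_q\lesssim\sqrt{Km}.$$
This proves the claim.

Applying (T1) across targets to each part, conditionally on the positions for the fourth, gives $\|\bar z^\circ\|\lesssim\sqrt{Km/n}$. Centering therefore changes the inner product by $\lesssim Km/\sqrt n\le m/\sqrt\nu$. Since $\sqrt{Km}=m/\sqrt\nu$,
$$|\Gamma_{ij}-\phi(y_i)^\top H^2\phi(y_j)|\lesssim m/\sqrt\nu. \tag{11}$$

### B.5 The main term

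Put $s_k=y_{ki}-y_{kj}$. The main term in (11) is $\sum_k\sum_{f=1}^M2H_{kf}^2\cos(2\pi fs_k)$.

Consider extending the inner sums to all $f\ge1$. The $K$ added tails are independent and have mean zero. Each is bounded by $Cm^4/M^3\le CK$ and has variance at most $Cm^8/M^7\le CK$. By (T1), their sum is $\lesssim K$ in absolute value.

The function $\kappa_k(|s|)$ is the convolution of $\frac{\mu_k}2e^{-\mu_k|s|}$ with itself. Its Fourier transform is $(1+\omega^2/\mu_k^2)^{-2}$. Poisson summation gives
$$\sum_{f\ge1}2H_{kf}^2\cos(2\pi fs)=\sum_{t\in\mathbb Z}\kappa_k(|s+t|)-1=\kappa_k(|s|_\circ)+O(1).$$
Summing over $k$ and using $K\le m/\sqrt\nu$ proves the lemma. ∎

## C Proof for Lemma 3

**(a)** Each such arc contains one of $O(m)$ fixed arcs of length $\delta/2$. Each fixed arc holds $\Omega(L^2)$ landmarks in expectation. Apply the Chernoff bound and a union bound.

**(b)** Let $s=|T|\in\{r,r+1\}$. On each circle, join the members of $T$ that are within $L^2/m$. If one of these graphs is connected, the conclusion holds.

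Otherwise, choose at most $s^2$ of their components, each of size at least two, that together cover all pairs of $T$. Call this family $\mathcal E$. Its members are proper subsets of $T$, and members from the same circle are disjoint. We claim that
$$\sum_{E\in\mathcal E}(|E|-2+\gamma)\ge s(1+\gamma/4). \tag{12}$$

Give each element of $E$ the share $1-(2-\gamma)/|E|$, which is at least $\gamma/2$. Every item of $T$ lies in at least two members of $\mathcal E$. If it lies in at least $4/\gamma$ members, its shares total at least $2$. Otherwise, one member containing it has size greater than $\gamma(s-1)/4\ge8/\gamma$. That member contributes at least $1-\gamma/4$, and another contributes at least $\gamma/2$. This proves (12).

A fixed set $E$ is connected on a fixed circle with probability at most $(2rL^2/m)^{|E|-1}$. These events are independent for different circles, and for disjoint sets on one circle. Each member of $\mathcal E$ has $K\le m^{1-\gamma}$ possible circles. There are at most $L^{O(1)}nm^s$ choices of $T$, and $O(1)$ set systems on each. By (12), the failure probability is at most
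$$L^{O(1)}\,n\,m^{s-s(1+\gamma/4)}\le L^{O(1)}n^{1-\gamma^2s/4}\le L^{O(1)}n^{-7}.$$

**(c)** A union bound gives $K^2\lceil mL^2\rceil^r(2L^3/m)^{2(r-1)}\le L^{O(1)}m^{4-r}=O(n^{-5})$.

**(d)** Each such arc lies in one of $O(m)$ fixed arcs of length $4L^3/m$. Two fixed arcs on different circles share $O(nL^6/m^2)$ items in expectation. The threshold $n/(m\sqrt\nu)$ is of larger order than this and exceeds $\sqrt n$. Apply the Chernoff bound and a union bound. ∎

## D Analysis of Algorithm 1

Assume (G), (T4) and the conclusions of Lemma 3.

### D.1 Correctness of Algorithm 3

**Proposition 2.** *Algorithm 3 finds exactly $K$ components. After relabeling, $\sigma_k$ or $-\sigma_k$ is $D_0$-accurate for $\pi_k$.*

*Proof.* Put $\rho=L^3/m$. By Lemma 3(b,c), each anchor $T$ has diameter at most $\rho$ on exactly one circle, which we call its *color*. For $i\in\mathcal N(T)$, apply (b) to $T\cup\{i\}$. By (c), the resulting circle is the color of $T$. Hence $\mathcal N(T)$ has diameter at most $2rL^2/m\le\rho$ on that circle. By (d), windows of different colors are never linked.

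For each arc of length $\delta$ on circle $k$, choose $r$ landmarks in it. They form an anchor of color $k$ whose window contains all items in the arc. Call these windows *tight*. They are retained in step 1 by (T4). Two of them are linked whenever their arcs overlap in length at least $\delta/2$, so the tight windows of one color are connected.

Any retained window of color $k$ is covered by $O(L^3)$ arcs of length $\delta$. It therefore shares $\Omega(n/(mL^3))$ items with some tight window and is linked to it. Thus the components are exactly the colors.

It follows that $\mathcal G_k$ contains every pair within $\delta$ on circle $k$, and only pairs within $\rho$. By (T4), items at distance $s$ are joined by a path of at most $2s/\delta+1$ edges that stays in the arc between them. Put $\rho'=L^4\rho$. Measuring distance from item $0$ on circle $k$:

- $B_1$ contains all items within $\rho$, and only items within $\rho'$;
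- $B_2$ contains all items within $2\rho'$, and only items within $L^{11}/m$.

Write $x_i=x_{ki}$. No edge of $\mathcal G_k-B_1$ crosses the cut, so each changes $x$ by at most $\rho$. The items with $\rho'<x_i<1-\rho'$ are connected and form a majority, so they lie in $Z$. The item $o$ is within $2\rho'$ of the cut. Reflecting the circle if necessary, assume $x_o\le2\rho'$.

Let $i,j\notin B_2$ with $x_j-x_i>2\rho'$. A shortest path in $Z$ from $o$ to $j$ visits an item $v$ with $x_i-\rho\le x_v\le x_i$. From $v$, item $i$ is at most $L^4$ steps away and item $j$ is more than $2L^4$ steps away. So $i$ is listed before $j$.

An item outside $B_2$ can therefore be misordered only with members of $B_2$ and with items within $2\rho'$ of it. By (T4), there are $O(nL^{11}/m)$ of these. Members of $B_2$ have both true and estimated rank within $O(nL^{11}/m)$ of zero, modulo $n+1$. In both cases the error is at most $D_0$. ∎

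### D.2 Accuracy of the weights

**Proposition 3.** *With probability $1-O(n^{-5})$, step 1 of Algorithm 4 orients every $\sigma_k$ correctly, and $\|\hat w-w\|_\infty\le CL/\sqrt N$.*

*Proof.* On the pairs used, the $k$-th regressor equals $S(\pi_k)_{ij}$ up to a sign that depends only on $k$. So it suffices to analyze regression on $s_{ij}=(S(\pi_k)_{ij})_k$, for which $\hat W_{ij}=\langle w,s_{ij}\rangle+\xi_{ij}$.

Call $\{i,j\}$ *far* if $y_{k0},y_{ki},y_{kj}$ are pairwise at least $1/(100K)$ apart on every circle. Since $D_0=o(n/K)$, (T4) shows that all far pairs are used. Given $y_0$, a pair is far with some probability $\theta\ge0.9$. Swapping $y_{ki}$ and $y_{kj}$ for a single $k$ preserves this event and flips only coordinate $k$ of $s_{ij}$. Hence
$$\mathbb E[s_{ij}s_{ij}^\top\mathbf 1_{\rm far}]=\theta I.$$

Partition all pairs into matchings of size $\lfloor n/2\rfloor$. Within a matching, the terms are independent given $y_0$ and have norm at most $K$. Applying (T2) to each matching shows that the Gram matrix of the regression is at least $cn^2I$.

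Each coordinate of the error is therefore $\sum_ea_e\xi_e$, with $\|a\|_2\le C/n$ and $\|a\|_\infty\le C\sqrt K/n^2$. The batch is new, so (T3) with $t=CL$ bounds this by $C\sqrt{L/p}/n=O(L/\sqrt N)$. This is $o(1/K)$, so all the signs are correct. ∎

By (1), it follows that $\|\hat w-w\|_1=o(1/K)$.

### D.3 Contraction in Algorithm 4

We first bound the overlap between rankings. With probability $1-O(n^{-5})$, for all $k,i$ and $D\ge1$,
$$\sum_{l\ne k}\#\big\{j\ne i:\ |\pi_k(i)-\pi_k(j)|_\circ\le4D,\ |\pi_l(i)-\pi_l(j)|_\circ\le4D\big\}\le C\Big(\frac{KD^2}n+L\Big). \tag{13}$$
Indeed, given $\pi_k$, the summands are independent hypergeometric variables with total mean at most $64KD^2/n$. The Chernoff bound and a union bound over $k$, $i$ and $\lceil D\rceil\le n$ give (13).

**Proposition 4.** *Assume (13) and the conclusion of Proposition 3. Suppose every $\sigma_k$ is $D$-accurate, where $D_*\le D\le D_0$. Then one round makes every $\sigma_k$ $D/2$-accurate, with probability $1-O(n^{-6})$.*

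*Proof.* Write $\sigma_l(i)\equiv\pi_l(i)+e_l(i)$ modulo $n+1$, with $|e_l(i)|\le D$. For any permutation $\sigma$, subtracting row and column means gives
$$(PS(\sigma)P)_{ij}=g\Big(\frac{\sigma(i)-\sigma(j)}{n+1}\Big).$$
Let $t$ be a representative of $\pi_l(i)-\pi_l(j)$ of least absolute value, and let $t'=t+e_l(i)-e_l(j)$. Put $\chi^l_{ij}=\mathrm{sgn}\,t-\mathrm{sgn}\,t'$. Then
$$\big(P[S(\pi_l)-S(\sigma_l)]P\big)_{ij}=\chi^l_{ij}+\frac{2(e_l(i)-e_l(j))}{n+1}. \tag{14}$$
The term $\chi^l_{ij}$ vanishes unless $|t|,|t'|\le2D$. The rows on the left of (14) sum to zero, so
$$\sum_j\chi^l_{ij}=2(\bar e_l-e_l(i)), \tag{15}$$
where $\bar e_l$ is the mean of $e_l$.

The last term of (14) is $O(D/n)=o(1/K)$. The weight errors contribute at most $3\|\hat w-w\|_1=o(1/K)$ to each entry of $R$. By (T3) and (2), the row means of $\xi$ are also $o(1/K)$. Hence, uniformly in $i,j$,
$$R_{ij}=\sum_lw_l\chi^l_{ij}+\xi_{ij}+o(1/K),$$
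where $\xi$ is zero in row and column $0$.

Sum this over the at most $5D$ items $j$ used in $b_k(i)$.

- These items include the support of $\chi^k_{i\cdot}$. By (15), the term $l=k$ gives $2w_k(\bar e_k-e_k(i))$.
- They all lie within $4D$ of $i$ in $\pi_k$. By (13), the terms $l\ne k$ give $O(D^2/n+L/K)$.
- The batch is new. By (T3), the noise gives $O(\sqrt{DL/p}+L/p)$.

Since $\hat w_k=(1+o(1))w_k$, the value $b_k(i)$ is within
$$D'=C\Big(\frac{KD^2}n+L+K\sqrt{\frac{DL}p}+\frac{KL}p\Big)+o(D)$$
of $\pi_k(i)+\bar e_k$, modulo $n+1$. We have $KD/n\le L^{12}/\nu=o(1)$ and $D\ge C_1L(1+K^2/p)$. So $D'\le D/16$ if $C_1$ is large.

Move all points linearly from $\pi_k(i)+\bar e_k$ to $b_k(i)$. Each item crosses at most $4D'$ others. The rank of $i$, counted from item $0$ modulo $n+1$, changes by at most the number of crossings involving $i$ plus the number involving $0$. The new error is therefore at most $8D'\le D/2$. ∎

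### D.4 Proof for Theorem 1

By Propositions 2 and 3, the loop starts with $D_0$-accurate rankings. It runs for at most $\log_2n$ rounds, so $2L$ batches suffice. By Proposition 4, it ends with $D_*$-accurate rankings. Their Kendall errors are
$$O(nD_*)=O(nL+n^3K^2L^2/N).$$
Proposition 3 gives the bound on the weights, and the failure probabilities sum to $O(n^{-5})$.

Reading the data takes $O(N)$ operations. Listing and linking the windows takes $n^{O(r)}$. Every other step takes $n^{O(1)}$. ∎

### D.5 Proof for Theorem 2

Since $\tau\le\min_kw_k\le1/K$, the hypothesis implies (1). It also gives $p\ge CL/\tau^2$ and $D_*=O(L)$.

For each pair $\{i,j\}$, let $\mathcal A_{ij}$ be the set of $k$ for which the pair is not $D_*$-safe for $\sigma_k$. For $k\notin\mathcal A_{ij}$, the sign $S(\sigma_k)_{ij}$ is correct.

If $k\in\mathcal A_{ij}$, then two of the items $0,i,j$ are within cyclic distance $4D_*$ in $\pi_k$. These events are independent over $k$, and each has probability $O(L/n)$. Hence $|\mathcal A_{ij}|\le3$ for all pairs, except with probability $O(n^2(KL/n)^4)=O(n^{-3\varepsilon})$.

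The rounding step uses a new batch. For each pair, it keeps the signs outside $\mathcal A_{ij}$ and chooses the others to minimize $|\hat W_{ij}-\sum_k\hat w_ks_k|$. It aborts if some $|\mathcal A_{ij}|>3$.

By (T3), $|\xi_{ij}|\le\tau/2$ for all pairs. By Proposition 3, $\|\hat w-w\|_1\le\tau/8$. The true signs thus leave a residual of at most $5\tau/8$. Any other choice changes $\sum_kw_ks_k$ by at least $2\tau$, and so leaves a residual of at least $11\tau/8$. Every comparison of every ranking is therefore recovered. ∎

## E Proofs for Section 5

**Proof for Theorem 3.** Relabel so that $w_1\le1/(2K)$, and reveal $\pi_2,\dots,\pi_K$. Let $b=\lfloor n^2K^2/N\rfloor$, so $1\le b\le n/4$. We first bound the error of any estimator $\hat\pi$ of $\pi_1$.

Fix an item $i$ and condition on the order of the other items in $\pi_1$. The rank $s=\pi_1(i)$ is then uniform on $[n]$. Changing $s$ to $s+b$ changes the means of exactly $b$ pairs, each by at most $1/K$. All means lie in $[-1/2,1/2]$. Bounding the Kullback–Leibler divergence of each answer by its $\chi^2$ divergence gives
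$$\mathrm{KL}\le N\cdot\frac{2b}{n(n-1)}\cdot\frac4{3K^2}\le3.$$

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Averaging over $s\le n-b$ shows that $|\hat\pi(i)-\pi_1(i)|\ge b/2$ with probability bounded below by an absolute constant. Since $\sum_i|\hat\pi(i)-\pi_1(i)|\le2d_{KT}(\hat\pi,\pi_1)$, we obtain $\mathbb E\,d_{KT}(\hat\pi,\pi_1)\ge cnb$. This proves the case $K=1$.

For $K\ge2$, take any estimator of the mixture, and let $\hat\pi$ be its output farthest from $\{\pi_2,\dots,\pi_K\}$. The distance between two independent uniform rankings is a sum of independent uniform variables on $\{0,\dots,t\}$, for $t<n$. By Hoeffding's inequality, all the true rankings are at least $n^2/8$ apart, except with probability $e^{-\Omega(n)}$.

On that event, if $\mathrm{err}\le n^2/32$, then $\hat\pi$ is the output matched to $\pi_1$. Otherwise $d_{KT}(\hat\pi,\pi_1)\le n^2/2\le16\,\mathrm{err}$. Hence $16\,\mathbb E\,\mathrm{err}\ge cnb-o(1)$, which proves the theorem. ∎

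**Proof for Proposition 1.** For each of the $n-1$ adjacent pairs of $\pi_1$, consider the event that it is adjacent in $\pi_2$ in the opposite order. Each event has probability $1/n$, and any two hold together with probability $1/(n(n-1))$. By Bonferroni's inequality, at least one holds with probability at least
$$\frac{n-1}n-\frac{n-2}{2n}=\frac12.$$
Swapping that pair in both rankings leaves $W$ unchanged. The new collection is different unless $\pi_1$ and $\pi_2$ differ only in that pair, which has probability $o(1)$. ∎
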